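# Interventional effects with flow-on when the ordering of the mediators is unknown: sharp bounds, efficient estimation and exact limits of inference

Claude

*Autonomous unpublished manuscript*

## Abstract

An intervention on one mediator also changes the mediators downstream of it. The interventional effect that includes this flow-on maps directly to a target trial, but its nonparametric estimation has required every other mediator to be classified as upstream or downstream. We develop inference without this classification. With $K$ mediators, all $2^{K-1}$ candidate effects lie in an interval determined by a convex problem in three dimensions, whatever the value of $K$. Its only high-dimensional inputs are one mediator regression and one outcome regression. Under a bounded density condition and fourth-root nuisance rates, one-step estimators of its endpoints are root-$n$ consistent and efficient. We also determine exactly which effect values no honest confidence set can exclude, even when both regressions are known. Finally, we consider problems in which knowing the ordering would permit root-$n$ estimation. There, $\kappa n$ unordered mediators cost, in the worst case, exactly as much as one unobserved upstream variable carrying $\kappa$ bits per participant.

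**Keywords:** mediation, target trial, interventional effects, causal ordering, partial identification, causal machine learning

## 1 Introduction

Cohort studies now measure many correlated biomarkers between an exposure and a disease. A natural question is how much risk a treatment acting on one of them would remove. Interventional effects (VanderWeele et al., 2014; Vansteelandt and Daniel, 2017) express such questions as shifts in mediator distributions, and Moreno-Betancur et al. (2021) tied these shifts to the arms of a target trial. In a real trial, changing one mediator would also change its descendants.

Chen et al. (2025), building on Díaz et al. (2021), gave causal machine learning estimators for an effect that includes this flow-on. The analyst must say which mediators precede the one of interest. When that is not possible, they offer an estimand that omits the flow-on, while noting that the omission is implausible in their application. Other estimands designed for unknown structure (Loh et al., 2022) also omit it.

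Existing approaches to structural uncertainty do not fill this gap. Methods based on learning a graph typically use linear models together with faithfulness or variance restrictions (Maathuis et al., 2009; Chakrabortty et al., 2018; Strieder and Drton, 2023). Their limits are studied by Robins et al. (2003) and, for linear Gaussian models, by Zhao (2026). Extreme bounds analysis (Leamer, 1978) concerns linear regression. Ghosh and Rothenhäusler (2025) work nonparametrically, but fit nuisance functions for each candidate adjustment set and change the target population.

We establish three results.

1. **Bounds.** One interval contains the effect under every ordering, and requires no regression on a subset of the mediators (Theorem 3.1).
2. **Estimation.** Its endpoints admit efficient estimators, with no assumption of uniqueness, smoothness or curvature for the optimisers that define them (Theorems 4.1 and 4.2).
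3. **Optimality.** We identify the values that cannot be excluded at a given data distribution (Theorem 5.1), and the exact worst-case cost of an unknown ordering when the number of mediators grows with the sample size (Theorem 5.2).

Several tools come from elsewhere. Our convex problem is a Bayesian persuasion problem (Rayo and Segal, 2010; Kamenica and Gentzkow, 2011). Duality, complementary slackness and uniqueness for such problems are developed by Dworczak and Kolotilin (2019), Kramkov and Xu (2022) and Kolotilin et al. (2023), and we reprove the forms we need. Ji et al. (2023) and Khandamiryan and Semenova (2026) use estimated dual solutions for other causal bounds. Our stability and empirical process arguments have counterparts in optimal transport (Manole et al., 2024; Hundrieser et al., 2024). Our lower bounds use random labelling (Robins and Ritov, 1997; Shah and Peters, 2020) and soft covering (Wyner, 1975). Persuasion under an information constraint is due to Le Treust and Tomala (2019). To our knowledge, the connection to unknown mediator orderings and the results of Sections 4 and 5 are new.

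Section 2 recalls the motivating study. Sections 3, 4 and 5 treat the bounds, their estimation and their optimality. Section 6 discusses scope. All proofs are in the Supplementary Material.

## 2 Motivating example: Longitudinal Study of Australian Children

Chen et al. (2025) studied 978 adolescents. The exposure was overweight or obesity, the outcome was high blood pressure, and the mediators were 70 metabolites. The hypothetical intervention acted on a dichotomised marker of inflammation, GlycA.

The estimated total effect was 0.12. With the 75th percentile cutoff, the ten-fold one-step estimate of the risk removed by the intervention was 0.002 without flow-on and 0.045 with it. The second figure rests on one of $2^{69}$ ways to divide the other metabolites into ancestors and descendants. We ask what can be concluded without choosing among them.

## 3 Order-free bounds on interventional effects

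### 3.1 Notation

We observe $n$ independent copies of $O=(W,A,M,Y)\sim P$. Here $W$ contains baseline confounders, $A\in\{a',a^\star\}$ is the exposure, $M=(M_1,\dots,M_K)$ are the mediators, and $Y\in[0,1]$. The mediator of interest $M_k$ is binary, and $M_{-k}$ denotes the others. Define

$$
\begin{aligned}
g(a\mid W)&=P(A=a\mid W),& q&=P(M_k=1\mid A=a^\star,W),\\
r&=P(M_k=1\mid A=a',M_{-k},W),& b_m&=E(Y\mid A=a',M_k=m,M_{-k},W).
\end{aligned}
$$

None of these depends on an ordering.

**Assumption 1** (Positivity). For some $\epsilon\in(0,1/2)$, the functions $g,q,r$ take values in $[\epsilon,1-\epsilon]$.

Let $\bar P$, with expectation $\bar E$, be the law that draws $W$ from its marginal and then $(M,Y)$ from its law given $(A=a',W)$. Put

$$
\xi=\big(r,\ qrb_1,\ (1-q)(1-r)b_0\big),\qquad
V=\big(M_k,\ qM_kY,\ (1-q)(1-M_k)Y\big).
$$

Then $\xi=\bar E(V\mid M_{-k},W)$ lies in $\Xi=[\epsilon,1-\epsilon]\times[0,1]^2$. Let $\mu_w$ be its law under $\bar P$ given $W=w$. For $x=(x_0,x_1,x_2)\in\Xi$, let

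$$
\phi(x)=\frac{x_1}{x_0}+\frac{x_2}{1-x_0}.
$$

### 3.2 Target estimand and identification

Suppose that the mediators $M_S$, for some $S\subseteq\{1,\dots,K\}\setminus\{k\}$, precede $M_k$ and that the rest follow it. The intervention arm sets $A=a'$, draws $M_k$ from its unexposed law given $W$, and lets the later mediators respond.

We adopt the identification assumptions of Chen et al. (2025). Integrating the descendants out of their formula for $\theta_k'$ gives the mean outcome in this arm:

$$
\begin{aligned}
\theta(S)&=\bar E\big\{q\,\bar E(Y\mid M_k=1,M_S,W)+(1-q)\,\bar E(Y\mid M_k=0,M_S,W)\big\}\\
&=\bar E\,\phi\{\bar E(\xi\mid M_S,W)\}.
\end{aligned}\tag{1}
$$

The interventional indirect effect is $E(Y_{a'})-\theta(S)$. Their estimand without flow-on, $\theta_k$, is the case $M_S=M_{-k}$.

Any law can be generated by structural equations in the order $W,A,M_S,M_k$, remaining mediators, $Y$. We do not assume faithfulness, so the data rule out no $S$.

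### 3.3 Sharp bounds

For a law $\mu$ on $\Xi$, call a pair $(\xi,\zeta)$ *admissible* if $\xi\sim\mu$ and $E(\xi\mid\zeta)=\zeta$. Define

$$
\Psi(\mu)=\max_{\text{admissible pairs}}E\phi(\zeta),\qquad \theta^+=E\Psi(\mu_W).\tag{2}
$$

Define $\theta^-$ with a minimum in place of the maximum. It equals one minus the upper bound for the outcome $1-Y$, so results for $\theta^+$ transfer to $\theta^-$.

Put $B=\epsilon^{-2}$. Let $\mathcal F$ be the class of convex, $2B$-Lipschitz functions $\psi$ on $\Xi$ with $\phi\le\psi\le3B$. Let $e_1,\dots,e_J$ be the midpoints of $J$ equal subintervals of $[\epsilon,1-\epsilon]$. For $\lambda\in[-B,B]^J$, set

$$
\psi_\lambda(x)=\max_{i\le J}\Big\{\frac{x_1}{e_i}+\frac{x_2}{1-e_i}+\lambda_i(x_0-e_i)\Big\}+\frac BJ.
$$

**Theorem 3.1** (Order-free bounds). *Suppose Assumption 1 holds.*

*(a) Every $S$ satisfies $\theta^-\le\theta(S)\le\theta^+$. Conversely, let $t\in[\theta^-,\theta^+]$. One mediator can be appended, without changing the law of $O$ or the regressions $r,b_0,b_1$, so that the estimand equals $t$ when this mediator alone precedes $M_k$.*

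*(b) We have $\Psi(\mu)=\min_{\psi\in\mathcal F}\int\psi\,d\mu$, and*

$$
0\le\min_{\lambda(\cdot)}\bar E\,\psi_{\lambda(W)}(\xi)-\theta^+\le B/J.
$$

*(c) Write $q_1=q$, $q_0=1-q$, $r_1=r$, $r_0=1-r$ and $p_m=\bar P(M_k=m\mid W)$. Let $\mathrm{sd}_m$ denote standard deviation given $(A=a',M_k=m,W)$. Then*

$$
\Big|\theta^\pm-\frac{\theta(\emptyset)+\theta_k}{2}\Big|\le\frac12E\sum_{m=0}^1q_m\,\mathrm{sd}_m(p_m/r_m)\,\mathrm{sd}_m(b_m).
$$

The proof is in Section S1. For a finitely supported $\mu_w$, part (b) is a linear program whose size does not depend on $K$. Part (c) is a nonparametric analogue of Leamer's bounds. It shows that the interval is narrow if the other mediators are weak predictors of either $M_k$ or $Y$.

Comparing the two extreme orderings is not enough. Take no $W$, $k=K=3$ and $q=b_0=1/2$. Let $M_1,M_2$ be independent fair signs given $(A=a',M_3=1)$, and let

$$
1/r=4+M_1+M_2,\qquad b_1=1/2+(M_1-M_2)/4.
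$$

Then $\theta(\emptyset)=\theta_k=E(Y_{a'})=1/2$, so both extreme orderings give a null effect. Yet $\theta(\{1\})=1/2+1/32$ and $\theta(\{2\})=1/2-1/32$. These values attain the bound in (c), and hence equal $\theta^+$ and $\theta^-$.

## 4 Efficient estimation

### 4.1 Efficient influence function for $\theta^+$

**Assumption 2** (Bounded density). The laws $\mu_w$ have Lebesgue densities bounded uniformly in $w$.

Throughout, $C$ denotes constants that depend only on $\epsilon$ and, where it is assumed, on this density bound.

**Theorem 4.1** (Efficient influence function). *Under Assumptions 1 and 2, the first coordinate of a maximising $\zeta$ in (2) is an almost surely unique function $e=e(\xi,W)$. It satisfies $\bar P(M_k=1\mid e,W)=e$. Define*

$$
\beta_m=\bar E(Y\mid M_k=m,e,W),\qquad u_m=\bar E(\beta_m\mid W),\qquad v=qu_1+(1-q)u_0.
$$

*Then $\theta^+=E(v)$, and $\theta^+$ is pathwise differentiable in the nonparametric model, with efficient influence function*

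$$
\begin{aligned}
D^+={}&\frac{\mathbb 1\{A=a'\}}{g(a'\mid W)}\Big[q\Big\{\beta_1+\frac{M_k(Y-\beta_1)}{e}\Big\}+(1-q)\Big\{\beta_0+\frac{(1-M_k)(Y-\beta_0)}{1-e}\Big\}-v\Big]\\
&+\frac{\mathbb 1\{A=a^\star\}}{g(a^\star\mid W)}(u_1-u_0)(M_k-q)+v-\theta^+.
\end{aligned}
$$

*Its variance is positive.*

The proof is in Section S3. This is the influence function for a known ordering, with the ancestors replaced by a single least favourable score $e$. Having to learn that score has no first-order cost.

### 4.2 One-step estimator for $\theta^+$

A *plane* is an affine function with slope of norm at most $2B$. It *supports* $\psi$ at $x$ if it lies below $\psi$ on $\Xi$ and equals $\psi$ at $x$.

#### 4.2.1 Implementation

Split the data into a fixed number of folds of about equal size. Carry out steps 1–3 for each fold.

1. On the other folds, fit $\hat g,\hat q,\hat r$ with values in $[\epsilon,1-\epsilon]$ and $\hat b_m$ with values in $[0,1]$. These give $\hat\xi$ and $\hat V$. Also fit laws $\hat\mu_w$ on $\Xi$.
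2. For $\hat\mu_w$, take any maximising pair in (2), with expectation $\hat E_w$, and any minimiser $\hat\psi_w\in\mathcal F$. Set
$$
\hat v=\Psi(\hat\mu_w),\qquad \hat u=\frac{\hat E_w(\zeta_1/\zeta_0)}{\hat q}-\frac{\hat E_w\{\zeta_2/(1-\zeta_0)\}}{1-\hat q}.
$$
3. For each held-out observation, let $\hat\ell$ be any plane supporting $\hat\psi_W$ at $\hat\xi$. Compute
$$
\hat\Gamma=\frac{\mathbb 1\{A=a'\}}{\hat g(a'\mid W)}\{\hat\ell(\hat V)-\hat v\}+\frac{\mathbb 1\{A=a^\star\}}{\hat g(a^\star\mid W)}\hat u\,(M_k-\hat q)+\hat v.
$$
4. Average $\hat\Gamma$ over all observations to obtain $\hat\theta^+$. Repeat with $1-Y$ to obtain $1-\hat\theta^-$.

#### 4.2.2 Asymptotic properties

Write $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. We measure the error in $\hat\mu$ by

$$
\Delta_\delta(\hat\mu,\mu)=\inf\big\{\Pr(|\xi-\xi'|>\delta)+H^2(\mathrm{law}(\xi'),\hat\mu)\big\},
$$

where the infimum is over $\Xi$-valued pairs with $\xi\sim\mu$. This is at most $H^2(\mu,\hat\mu)$. It vanishes if the laws can be matched by moving each point at most $\delta$. Let $\|\cdot\|$ be the $L^2(P)$ norm.

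**Lemma 1** (Second-order remainder). *Under Assumptions 1 and 2, for fixed nuisance estimates and any $\delta\in(0,1]$,*

$$
|E\hat\Gamma-\theta^+|\le C\big\{\delta^2+\bar P(|\hat\xi-\xi|>\delta)+E\Delta_\delta(\hat\mu_W,\mu_W)+\|\hat g-g\|^2+\|\hat q-q\|^2\big\}.
$$

The proof is in Section S2. No error of an estimated optimiser appears in this bound. The estimated maximiser gives a lower bound on the true value, the estimated minimiser gives an upper bound, and the two agree to second order.

**Assumption 3** (Rates). For some $\delta_n=o(n^{-1/4})$, we have $\bar P(|\hat\xi-\xi|>\delta_n)=o_P(n^{-1/2})$, and one of the following holds.

(i) $\|\hat g-g\|^2+\|\hat q-q\|^2+E\Delta_{\delta_n}(\hat\mu_W,\mu_W)=o_P(n^{-1/2})$.

(ii) $W$ takes finitely many values, and $\hat g,\hat q$ are truncated sample proportions. The function $\hat\xi$ is fitted on half of the training data, and $\hat\mu_w$ is its empirical law among exposed participants with $W=w$ in the other half.

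These conditions are required for both $Y$ and $1-Y$.

**Theorem 4.2.** *Suppose Assumptions 1 and 3 hold.*

*(a) We have $\hat\theta^\pm-\theta^\pm=o_P(n^{-1/4})$.*

*(b) If Assumption 2 also holds, then, with $D^-$ the influence function of $\theta^-$,*

$$
\hat\theta^\pm-\theta^\pm=\frac1n\sum_{i=1}^nD^\pm(O_i)+o_P(n^{-1/2}).
$$

*The number and distribution of the other mediators may vary arbitrarily with $n$, provided that $g$, $q$ and the $\bar P$-law of $(W,\xi,M_k,Y)$ stay fixed.*

The proof is in Section S3. Let $\hat\sigma^\pm$ be the sample standard deviations of the scores $\hat\Gamma$. In case (b), the interval

$$
\big[\hat\theta^--z_{1-\alpha/2}\,\hat\sigma^-/\sqrt n,\ \ \hat\theta^++z_{1-\alpha/2}\,\hat\sigma^+/\sqrt n\big]
$$

covers all $2^{K-1}$ values $\theta(S)$ simultaneously, with asymptotic probability at least $1-\alpha$. In case (a), widening by $n^{-1/4}$ suffices. Bounds on the indirect effect follow by subtraction from the usual estimator of $E(Y_{a'})$.

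## 5 Limits of inference under an unknown ordering

For a given $P$, the range of $\theta(S)$ may be narrower than $[\theta^-,\theta^+]$. We now ask whether data can reveal this. In this section Assumption 1 holds and $W$ takes finitely many values, so baseline adjustment poses no difficulty.

### 5.1 The values that cannot be excluded

Fix $P$, and let $\mathcal P$ contain all laws with the same functions $g,q,r,b_0,b_1$. Thus the analyst is given perfect regressions. A closed confidence set $C_n$ is *honest* if it covers $\theta_{P'}(S)$ with probability at least $1-\alpha$ under $P'$, for each $P'\in\mathcal P$ and each $S$.

For $j\ne k$, define $\theta_j^\pm$ as in (2), but conditioning on $(W,M_j)$ under $\bar P$. Put

$$
\Theta=\{\theta(\emptyset)\}\cup\bigcup_{j\ne k}[\theta_j^-,\theta_j^+].
$$

Each of these intervals contains $\theta_k$, so their union is an interval.

**Theorem 5.1.** *Suppose each $M_j$, $j\ne k$, has a continuous distribution among the exposed.*

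*(a) If $t\in\Theta$, then every honest $C_n$ has $P(t\in C_n)\ge1-\alpha$, for every $n$.*

*(b) If $t\notin\Theta$, then some honest sequence has $P(t\in C_n)\to0$.*

*(c) With $I$ denoting mutual information under $\bar P$, both $\theta^+-\theta_j^+$ and $\theta_j^--\theta^-$ lie in $[0,\ C\,I(M_j;\xi\mid W)]$.*

The proof is in Section S4. The possible improvement on our interval is controlled by the least informative mediator. If even one mediator is independent of $\xi$ given $(A=a',W)$, then $\Theta=[\theta^-,\theta^+]$.

### 5.2 The exact cost of not knowing the ordering

Theorem 5.1 allows the regression on the true ancestors to be irregular. To isolate the cost of the ordering itself, we now make the problem easy once $S$ is known.

Append $d$ mediators $U=(U_1,\dots,U_d)$. An unknown subset $U_S$ precedes $M_k$, and all other mediators follow it. The analyst knows $P$ and is given a *dictionary*: for each $S$, a summary $T_S=T_S(U_S)$ with $J$ values. A *scenario* is a set $S$ together with a law for $(O,U)$ such that:

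- $O\sim P$, and including $U$ leaves the regressions $r,b_0,b_1$ unchanged;
- $U$ is uniform on $[0,1)^d$ and independent of $(A,W)$;
- $O$ is independent of $U$ given $T_S$.

With $S$ known, stratifying on $T_S$ gives root-$n$ estimation. Call $C_n$ *asymptotically honest* if its smallest coverage over scenarios has lower limit at least $1-\alpha$. Let $P^\circ$ be the law under which $U$ is independent of $O$. Under $P^\circ$, every $S$ gives the same value $\theta(\emptyset)$.

A *signal* is a finite-valued variable $T$ generated from $(\xi,W)$ and independent noise. Its value, and its cost in bits per participant, are

$$
\theta[T]=\bar E\phi\{\bar E(\xi\mid T,W)\},\qquad \mathcal I(T)=P(A=a')\,I_P(T;\xi\mid W,A=a').
$$

Let $\vartheta^+(\kappa)$ and $\vartheta^-(\kappa)$ be the supremum and infimum of $\theta[T]$ subject to $\mathcal I(T)\le\kappa$.

**Theorem 5.2.** *Suppose $d/n\to\kappa\in(0,\infty]$.*

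*(a) For every fixed $J$ and every sequence of dictionaries, some asymptotically honest interval lies, under $P^\circ$, within $[\vartheta^-(\kappa)-o_P(1),\ \vartheta^+(\kappa)+o_P(1)]$.*

*(b) Let $\vartheta^-(\kappa)<t_-\le t_+<\vartheta^+(\kappa)$. For any sufficiently large fixed $J$, take $T_S=\lfloor J\sum_{j\in S}U_j\rfloor\bmod J$. Then every asymptotically honest confidence set satisfies*

$$
\liminf_n P^\circ(t\in C_n)\ge1-\alpha\quad\text{for each }t\in[t_-,t_+].
$$

*(c) We have $|\vartheta^\pm(\kappa)-\theta^\pm|\le B/\lfloor2^\kappa\rfloor$. If $\theta^-<\theta^+$, then $\vartheta^+(\kappa)-\vartheta^-(\kappa)$ is of exact order $\kappa$ as $\kappa\downarrow0$.*

The proof is in Section S5. Even when all orderings agree, an honest interval cannot in general shrink to a point. Its limit expands to the order-free interval exponentially fast in the number of mediators per participant.

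## 6 Discussion

The flow-on effect can be studied without ordering the mediators. The high-dimensional regressions required are those already used for the estimand without flow-on. Known descendants can be deleted from $M_{-k}$, which can only narrow the bounds.

The results also apply outside mediation. Treat everyone as exposed, fix $q=1/2$, and use the outcome $M_kY+(1-M_k)(1-Y)$. Then $2\theta(S)-1$ is the average effect of $M_k$ adjusted for $(W,M_S)$. After dropping the terms involving $g$ and $a^\star$, Sections 3 and 4 give a nonparametric extreme bounds analysis over all adjustment sets containing $W$.

Several limitations remain. Assumption 2 fails for discrete mediators, and for a main-effects logistic outcome model, where $b_1$ is a function of $b_0$. In those cases we prove only Theorem 4.2(a). The asymptotic theory assumes exact solutions in step 2, and we have not evaluated finite-sample performance. The lower bounds do not preclude narrower intervals under further structural assumptions. Finally, the bounds address the ordering and do not protect against unmeasured confounding.

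---

# Supplementary Material

Write $\ell_z(x)=\phi(z)+\nabla\phi(z)\cdot(x-z)$ for the tangent plane at $z$, and $\rho$ for the Wasserstein-1 distance. The Hessian of $\phi$ is bounded on $\Xi$, and $\mathcal F$ is compact in the supremum norm.

Extend each $\psi\in\mathcal F$ to $\mathbb R^3$ by $\psi(y)=\min_{x\in\Xi}\{\psi(x)+2B|x-y|\}$. The extension is convex and $2B$-Lipschitz. At points of $\Xi$, its subgradients are exactly the slopes of supporting planes.

## S1 Duality (proof of Theorem 3.1)

Let $c(e,x)=x_1/e+x_2/(1-e)$. Then $\phi(x)=c(x_0,x)$ and $|\partial c/\partial e|\le B$. Choosing the $e_i$ nearest to $x_0$ shows that $\psi_\lambda\ge\phi$. The other bounds defining $\mathcal F$ are immediate, so $\psi_\lambda\in\mathcal F$.

For any admissible pair and any $\psi\in\mathcal F$, Jensen's inequality gives

$$
E\phi(\zeta)\le E\psi(\zeta)\le E\psi(\xi).\tag{S1}
$$

Admissibility means that $\xi\sim\mu$ and $E\{(\xi-\zeta)f(\zeta)\}=0$ for all continuous $f$. These conditions are weakly closed, so the maximum in (2) is attained.

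**Lemma S1.** *Let $X$ be any conditioning variable, and $\mu_X$ the law of $\xi$ given $X$. For each $J$, there are a function $\lambda(X)$ and a $J$-valued $T$ generated from $(\xi,X)$ such that*

$$
E\phi\{E(\xi\mid T,X)\}\le E\Psi(\mu_X)\le E\psi_{\lambda(X)}(\xi)\le E\phi\{E(\xi\mid T,X)\}+B/J.
$$

*Proof.* The first two inequalities follow from (2) and (S1). For the third, let $\pi(i\mid\xi,X)$ be a probability kernel and consider

$$
E\sum_i\pi(i\mid\xi,X)\{c(e_i,\xi)+\lambda_i(X)(\xi_0-e_i)\}.
$$

Both $\pi$ and $\lambda$ range over convex, weakly compact subsets of $L^2$ spaces. The expression is affine and weakly continuous in each, so the minimax theorem provides a saddle point.

The maximum over $\pi$ is $E\psi_{\lambda(X)}(\xi)-B/J$. Put $p_i=\Pr(T=i\mid X)$ and $z_i=E(\xi\mid T=i,X)$. The minimum over $\lambda$ is

$$
E\sum_ip_i\{c(e_i,z_i)-B|z_{i0}-e_i|\}\le E\sum_ip_i\phi(z_i).\qquad\square
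$$

**Part (b).** Take $X$ constant and let $J\to\infty$. With (S1) and compactness of $\mathcal F$, this proves the duality. Taking $X=W$ gives the second claim. Duality implies

$$
|\Psi(\mu)-\Psi(\nu)|\le2B\rho(\mu,\nu).\tag{S2}
$$

The sets of optimisers are therefore compact with closed graphs in $\mu$, and admit Borel selections. All selections below are taken measurable.

**Part (a).** Given $W$, the pair $(\xi,\bar E(\xi\mid M_S,W))$ is admissible, so (1) gives the bounds.

Since $\phi$ is linear in its last two arguments, replacing $\zeta$ by $E(\xi\mid\zeta_0)$ preserves the value of an admissible pair. Let $\zeta^+$ and $\zeta^-$ be a maximiser and a minimiser given $W$. For an exposed participant, append the variable equal to $\zeta_0^+$ with probability $p$ and to $-\zeta_0^-$ otherwise. For the unexposed, append zero.

Given $A$, this variable is generated from $(\xi,W)$ and independent noise, so $r,b_0,b_1$ are unchanged. Its sign reveals which optimiser was used, so its value in (1) is $p\theta^++(1-p)\theta^-$.

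**Part (c).** Let $T$ be generated from $(\xi,W)$, and fix $W$ and $m$. Work under the law given $(A=a',M_k=m,W)$, with expectation $E_m$. Let $\Pi$ be conditional expectation given $T$, and put $h=p_m/r_m$ and $b^\circ=b_m-E_mb_m$. The coefficient of $q_m$ in (1), with $T$ in place of $M_S$, is

$$
E_m(h\,\Pi b_m)=E_mb_m+\langle h-1,\Pi b^\circ\rangle.
$$

For $\theta(\emptyset)$ we have $\Pi b^\circ=0$, and for $\theta_k$ we have $\Pi b^\circ=b^\circ$. The deviation from their midpoint is thus $\frac12\langle h-1,(2\Pi-\mathrm{Id})b^\circ\rangle$. As $2\Pi-\mathrm{Id}$ is an isometry, the Cauchy–Schwarz inequality finishes the proof. This is the reflection argument behind Buzano's inequality. $\square$

**Lemma S2.** *Let $(\xi,\zeta)$ and $\psi$ be optimal for $\mu$. Write $G(x,\ell)=(x_1\partial_1\ell,\ x_2\partial_2\ell)$.*

*(a) Almost surely, $\ell_\zeta$ supports $\psi$ at $\xi$.*

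*(b) If $\mu$ has a density, then $\ell_\zeta=\ell^*_\xi$ almost surely, for a map $x\mapsto\ell^*_x$ that does not depend on the optimisers chosen.*

*(c) Suppose also that $\mu_n\to\mu$ weakly and $\delta_n\to0$, and take any optimisers for $\mu_n$. Then $\sup_\ell\|\ell-\ell^*_x\|_\infty\to0$ in $\mu$-probability, where $\ell$ ranges over planes supporting $\psi_n$ within $\delta_n$ of $x$. Moreover, $EG(\xi_n,\ell_{\zeta_n})\to EG(\xi,\ell^*_\xi)$.*

*Proof.* (a) Equality in (S1) gives $\psi(\zeta)=\phi(\zeta)$. For $x\in\Xi$ and $0<t\le1$, convexity and $\psi\ge\phi$ give

$$
\psi(x)-\psi(\zeta)\ge t^{-1}\{\phi(\zeta+t(x-\zeta))-\phi(\zeta)\}.
$$

Letting $t\downarrow0$ yields $\psi\ge\ell_\zeta$. Also $E\ell_\zeta(\xi)=E\phi(\zeta)=E\psi(\xi)$, so equality holds at $\xi$.

(b) A convex function is differentiable almost everywhere, so $\psi$ has a unique supporting plane at $\xi$ almost surely. Part (a) holds for every combination of optimisers, so this plane depends on neither.

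(c) Every subsequence has a further subsequence along which $\psi_n$ converges uniformly and $(\xi_n,\zeta_n)$ converges in law. By (S2), both limits are optimal for $\mu$. A limit of planes supporting $\psi_n$ at points tending to $x$ supports the limiting function at $x$. It therefore equals $\ell^*_x$ for $\mu$-almost every $x$. The last claim follows from (b) and continuity of $G$. $\square$

## S2 Second-order term (proof of Lemma 1)

For $\psi\in\mathcal F$, let $\omega_\delta(x)$ be the diameter of the set of subgradients at points within $\delta$ of $x$. Suppose $\ell$ supports $\psi$ at $x'$ and $|x-x'|\le\delta$. Comparing $\ell$ with a plane supporting $\psi$ at $x\in\Xi$ gives

$$
0\le\psi(x)-\ell(x)\le\delta\,\omega_\delta(x).\tag{S3}
$$

Call $\mu$ *$\delta$-diffuse* if each ball of radius $\delta$ has mass at most $C\delta^3$.

**Lemma S3.** *If $\mu$ is $\delta$-diffuse and $0<\delta\le1$, then $\int\omega_\delta\,d\mu\le C\delta$ for all $\psi\in\mathcal F$.*

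*Proof.* Fix a subgradient $p_0$ at $x$, and put $h(y)=\psi(y)-\psi(x)-p_0\cdot(y-x)\ge0$. Let $a(x)$ be the average of $h$ over the ball of radius $3\delta$ about $x$.

If $|y-x|\le2\delta$, convexity bounds $h(y)$ by its average over the ball of radius $\delta$ about $y$, and hence by $27a(x)$. Now let $p$ be a subgradient at $y$ with $|y-x|\le\delta$. Moving a distance $\delta$ from $y$ in the direction $p-p_0$ gives $\delta|p-p_0|\le27a(x)$. Thus $\omega_\delta\le54a/\delta$.

By symmetry, $a(x)$ is the average over $|z|\le3\delta$ of

$$
\tfrac12\{\psi(x+z)+\psi(x-z)-2\psi(x)\}\ge0.
$$

Integrate against a fixed smooth, compactly supported $\chi\ge0$ that equals one within distance one of $\Xi$. Transferring the second difference to $\chi$ gives $\int\chi a\,dx\le C\delta^2$. Hence $\int\chi\omega_\delta\,dx\le C\delta$, and the same holds with $2\delta$.

Finally, $\omega_\delta(x)\le\omega_{2\delta}(y)$ whenever $|x-y|\le\delta$. Average over such $y$, integrate over $x\sim\mu$, and use diffuseness. $\square$

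**Lemma S4.** *Let $\mu$ be $\delta$-diffuse, let $\hat\psi$ be optimal for an arbitrary law $\hat\mu$, and put $R=\delta^2+\Delta_\delta(\hat\mu,\mu)$. Then*

$$
0\le\int\hat\psi\,d\mu-\Psi(\mu)\le CR.\tag{S4}
$$

*For $\delta=0$, this holds for every $\mu$. If $\mu$ has a bounded density and $\delta>0$, then every optimal pair for $\hat\mu$ also satisfies*

$$
\Big|\hat EG(\xi,\ell_\zeta)-\int(x_1\partial_1\hat\psi,\ x_2\partial_2\hat\psi)\,d\mu\Big|\le C\sqrt R.\tag{S5}
$$

*Proof.* Take any pair $(\xi,\xi')$ in the definition of $\Delta_\delta$, and let $H=H(\mathrm{law}(\xi'),\hat\mu)$. It suffices to prove the claims with $R=\delta^2+\Pr(|\xi-\xi'|>\delta)+H^2$.

Let $\hat Q$ be the law of an optimal pair for $\hat\mu$. Draw $\zeta$ from $\xi'$ using the conditional law under $\hat Q$, and let $Q$ be the law of $(\xi',\zeta)$. The two laws share this kernel, so $H(Q,\hat Q)=H$.

*Upper bound.* By Lemma S2(a), the event that $\ell_\zeta$ fails to support $\hat\psi$ at $\xi'$ is $\hat Q$-null. Its $Q$-probability is therefore at most $H^2$. By (S3) and Lemma S3,

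$$
E\hat\psi(\xi)\le E\ell_\zeta(\xi)+\delta E\omega_\delta(\xi)+CR\le E\ell_\zeta(\xi)+CR.\tag{S6}
$$

Diffuseness is not needed when $\delta=0$.

*Lower bound.* Let $m(\zeta)=E(\xi'-\zeta\mid\zeta)$, $s^2=E|m(\zeta)|^2$ and $f=m(\zeta)\cdot(\xi'-\zeta)$. Then $Qf=s^2$, $\hat Qf=0$, $Qf^2\le Cs^2$ and $|f|\le C$. Densities $p,\hat p$ of $Q,\hat Q$ satisfy

$$
p-\hat p=2\sqrt p\,(\sqrt p-\sqrt{\hat p})-(\sqrt p-\sqrt{\hat p})^2.
$$

Integrating against $f$ gives $s^2\le CsH+CH^2$, so $s^2\le CH^2$.

Put $\zeta^\circ=E(\xi\mid\zeta)$. Then $E|\zeta^\circ-\zeta|^2\le2E|\xi-\xi'|^2+2s^2\le CR$. The pair $(\xi,\zeta^\circ)$ is admissible for $\mu$, so Taylor's theorem gives

$$
\Psi(\mu)\ge E\phi(\zeta^\circ)\ge E\ell_\zeta(\zeta^\circ)-CR=E\ell_\zeta(\xi)-CR.
$$

Together with (S6) and (S1), this proves (S4).

For (S5), replacing $\hat Q$ by $Q$ costs at most $CH$. Replacing $\xi'$ by $\xi$, and the slope of $\ell_\zeta$ by $\nabla\hat\psi(\xi)$, then costs at most $C\{\delta+E\omega_\delta(\xi)+R\}\le C\sqrt R$. $\square$

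**Proof of Lemma 1.** Condition on $W=w$, and write $v=\Psi(\mu_w)$. Define

$$
\gamma'=\frac{g(a'\mid w)}{\hat g(a'\mid w)},\quad \gamma^\star=\frac{g(a^\star\mid w)}{\hat g(a^\star\mid w)},\quad
\tilde v=\bar E\hat\ell(\xi),\quad
\tilde u=\bar E\Big(\frac{\xi_1\partial_1\hat\ell}{q}-\frac{\xi_2\partial_2\hat\ell}{1-q}\Big).
$$

The plane $\hat\ell$ is a function of $(M_{-k},W)$, so $\bar E\hat\ell(\hat V)=\tilde v+(\hat q-q)\tilde u$. Therefore

$$
E(\hat\Gamma\mid w)-v=\gamma'(\tilde v-v)+(\gamma'-1)(v-\hat v)+(\hat q-q)(\gamma'\tilde u-\gamma^\star\hat u).\tag{S7}
$$

Let $R_w=\delta^2+\bar P(|\hat\xi-\xi|>\delta\mid w)+\Delta_\delta(\hat\mu_w,\mu_w)$. The three terms are controlled as follows.

- By (S3) and Lemma S3, $|\tilde v-\int\hat\psi_w\,d\mu_w|\le CR_w$. Thus (S4) gives $|\tilde v-v|\le CR_w$.
- The definition of $\Delta_\delta$ gives $\rho(\hat\mu_w,\mu_w)\le C\sqrt{R_w}$. Thus (S2) gives $|v-\hat v|\le C\sqrt{R_w}$.
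- By Lemma S3, $\bar EG(\xi,\hat\ell)$ is within $C\sqrt{R_w}$ of the integral in (S5). Also $\hat E_wG(\xi,\ell_\zeta)=\hat E_w(\zeta_1/\zeta_0,\ \zeta_2/(1-\zeta_0))$. Thus $|\tilde u-\hat u|\le C(\sqrt{R_w}+|\hat q-q|)$.

So (S7) is at most $C\{R_w+(\hat g-g)^2+(\hat q-q)^2\}$ in absolute value. Integrate over $w$. $\square$

## S3 Proofs of Theorems 4.1 and 4.2

Under Assumption 2, let $\Gamma$ be the score of step 3 at the true nuisance functions. Suppose that $\|\hat g-g\|$, $\|\hat q-q\|$, $E\rho(\hat\mu_W,\mu_W)$ and $\bar P(|\hat\xi-\xi|>\delta_n)$ tend to zero, with $\delta_n\to0$. Then

$$
\|\hat\Gamma-\Gamma\|\to0.\tag{S8}
$$

To see this, pass to a subsequence along which the errors vanish for almost every $w$. Then apply Lemma S2(c), (S2) and bounded convergence. The statement for convergence in probability follows.

**Proof of Theorem 4.1.** Since $\partial_1\ell_\zeta=1/\zeta_0$, Lemma S2(b) shows that $\zeta_0$ is a unique function $e(\xi,W)$. As in Section S1, we may take

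$$
\zeta=\bar E(\xi\mid e,W)=\big(e,\ qe\beta_1,\ (1-q)(1-e)\beta_0\big).
$$

This gives $\bar P(M_k=1\mid e,W)=e$ and $\Psi(\mu_W)=qu_1+(1-q)u_0$. Substitution in $\ell_\zeta(V)$ gives $\Gamma-\theta^+=D^+$.

Let $dP_t=(1+ts)\,dP$, with $s$ bounded and of mean zero. Replace $\epsilon$ by $\epsilon/2$, so that positivity holds for small $t$. Let $\Gamma_t$ be the score built from the nuisance functions of $P_t$. Then $P_t\Gamma_t=\theta^+(P_t)$.

Conditional laws under $P_t$ have densities $1+O(t)$ relative to those under $P$. Hence $g_t,q_t,\xi_t$ are uniformly within $O(|t|)$ of $g,q,\xi$. Take $\delta$ to be a suitable multiple of $|t|$. Choosing $\xi'=\xi_t$ gives $\Delta_\delta(\mu_{t,w},\mu_w)=O(t^2)$. Lemma 1 and (S8) now yield

$$
\theta^+(P_t)-\theta^+(P)=(P_t-P)\Gamma_t+O(t^2)=tE(sD^+)+o(t).
$$

This identifies the efficient influence function.

If $D^+=0$ almost surely, then the optimal $\psi_w$ is constant $\mu_w$-almost surely. Its gradient then vanishes $\mu_w$-almost everywhere, contradicting $\partial_1\psi_w=1/e$. $\square$

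**Proof of Theorem 4.2(a).** Without Assumption 2, the Lipschitz bounds, (S2) and (S7) give

$$
|E\hat\Gamma-\theta^+|\le C\{\bar E|\hat\xi-\xi|+E\rho(\hat\mu_W,\mu_W)+\|\hat q-q\|\}.
$$

In case (i) of Assumption 3, this is $o_P(n^{-1/4})$ because $\rho\le C(\delta+\sqrt{\Delta_\delta})$. In case (ii), use the fact that empirical measures on a bounded subset of $\mathbb R^3$ converge in $\rho$ at rate $n^{-1/3}$ (Fournier and Guillin, 2015, Theorem 1). The sampling error of each fold average is $O_P(n^{-1/2})$, since $\hat\Gamma$ is bounded. $\square$

**Proof of Theorem 4.2(b).** By (S8) and Chebyshev's inequality conditional on the training data, the centred fold average of $\hat\Gamma-\Gamma$ is $o_P(n^{-1/2})$. It remains to show that $E\hat\Gamma-\theta^+=o_P(n^{-1/2})$. In case (i), this is Lemma 1.

In case (ii), fix $w$ and drop it from the notation. The errors in $\hat g$ and $\hat q$ are $O_P(n^{-1/2})$. By (S2) and Lemma S2(c), both $\hat v-v$ and $\tilde u-\hat u$ are $o_P(1)$. The last two terms of (S7) are therefore negligible. By (S3) and Lemma S3, it suffices to prove

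$$
\int(\hat\psi-\psi)\,d\mu=o_P(n^{-1/2}),
$$

where $\psi$ is optimal for $\mu$.

Enlarge $\delta_n$ if necessary so that $\delta_n\ge n^{-3/10}$. Let $\mu_n$ be the empirical law of the true $\xi$ over the participants defining $\hat\mu$. Since $n\delta_n^3\ge n^{1/10}$, a binomial Chernoff bound and a union bound over grid cubes show that $\mu_n$ is $\delta_n$-diffuse with probability tending to one.

Pairing each $\xi$ with its own $\hat\xi$ and using Markov's inequality gives $\Delta_{\delta_n}(\hat\mu,\mu_n)=o_P(n^{-1/2})$. Apply (S4) to $\mu_n$, and use $\Psi(\mu_n)\le\int\psi\,d\mu_n$:

$$
0\le\int(\hat\psi-\psi)\,d\mu\le\int(\hat\psi-\psi)\,d(\mu-\mu_n)+o_P(n^{-1/2}).
$$

Uniformly bounded, uniformly Lipschitz convex functions on $\Xi$ have supremum-norm entropy $O(\eta^{-3/2})$ at scale $\eta$ (van der Vaart and Wellner, 1996, Corollary 2.7.10). Hence $\mathcal F$ is Donsker. Lemma S2(c) gives $\hat\psi\to\psi$ in $L^2(\mu)$, in probability. Asymptotic equicontinuity makes the last integral $o_P(n^{-1/2})$. $\square$

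## S4 Proof of Theorem 5.1

Call a $J$-valued signal *balanced* if it is uniform given the conditioning variable $X$.

**Lemma S5.** *Let $X$ contain $W$. Given a signal with $J_0$ values, for every $J$ there is a balanced $J$-valued signal whose value differs by at most $J_0/J$ and whose conditional information about $\xi$ is no larger.*

*Proof.* Apply the randomised probability integral transform to the signal given $X$, and record which of $J$ equal intervals contains the result. Further processing cannot increase information. The posterior mean of $\xi$ is unchanged except on at most $J_0$ intervals, and $\phi$ of a posterior mean lies in $[0,1]$. $\square$

**Part (a).** The value $\theta(\emptyset)$ is covered by honesty. Let $t\in[\theta_j^-,\theta_j^+]$, $\eta>0$ and $X=(W,M_j)$. Choosing between two signals by a revealed coin averages their values. So Lemmas S1 and S5 give a balanced signal $T$, with kernel $\pi$, whose value is within $\eta$ of $t$.

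Split the range of $M_j$ into $N$ cells of equal $\bar P$-probability. Give the cells independent uniform labels in $\{1,\dots,J\}$, and write $c(M_j)$ for the label. Define

$$
\frac{dP_c}{dP}=\begin{cases}J\pi\{c(M_j)\mid\xi,X\},&A=a',\\1,&A=a^\star.\end{cases}
$$

This density has conditional mean one given $(A,X)$ and does not involve $(M_k,Y)$. Hence $P_c\in\mathcal P$.

Put $h(i,X)=\phi\{\bar E(\xi\mid T=i,X)\}$. Then $\theta_{P_c}(\{j\})=\bar Eh\{c(M_j),X\}$. As a function of the labels, this is a sum of $N$ independent terms in $[0,1/N]$, and its mean is the value of $T$. It is therefore within $2\eta$ of $t$ with probability at least $1-1/(N\eta^2)$.

The sample likelihood ratio, averaged over labels, equals one unless two exposed participants share a cell. So the mixture of the laws $P_c^n$ is within $n^2/N$ of $P^n$ in total variation. Honesty gives

$$
P\{\mathrm{dist}(t,C_n)\le2\eta\}\ge(1-\alpha)\{1-1/(N\eta^2)\}-n^2/N.
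$$

Let $N\to\infty$ and then $\eta\downarrow0$, using that $C_n$ is closed.

**Part (b).** Let $4\eta=\mathrm{dist}(t,\Theta)$. If $t>\theta_j^+$, Lemma S1 provides a bounded function

$$
f_j=\mathbb 1\{A=a'\}\,\psi_{\lambda(W,M_j)}(\xi)/g(a'\mid W)
$$

with $Pf_j\le\theta_j^++\eta$. By (S1), $\theta_{P'}(S)\le P'f_j$ for all $P'\in\mathcal P$ and all $S\ni j$. If $t<\theta_j^-$, argue with $1-Y$. Since $W$ is finite, $\theta(\emptyset)$ is a continuous function of finitely many bounded means.

Thus there are finitely many bounded functions $f$ and an $\eta'>0$ such that $\max_f|P'f-Pf|\le2\eta'$ implies $|\theta_{P'}(S)-t|\ge\eta$ for every $S$. Report $[0,1]\setminus(t-\eta,t+\eta)$ if every empirical mean is within $\eta'$ of $Pf$, and report $[0,1]$ otherwise. By Hoeffding's inequality, this set is honest for large $n$ and excludes $t$ with $P$-probability tending to one. For smaller $n$, report $[0,1]$.

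**Part (c).** A pair that is admissible given $(W,M_j)$ is admissible given $W$, so the differences are nonnegative. With $\psi_W$ optimal for $\mu_W$, (S4) with $\delta=0$ gives

$$
\theta^+-\theta_j^+=\bar E\Big\{\int\psi_W\,d\mu_{W,M_j}-\Psi(\mu_{W,M_j})\Big\}\le C\,\bar EH^2(\mu_{W,M_j},\mu_W).
$$

Squared Hellinger distance is at most Kullback–Leibler divergence, which gives the claim. The lower endpoint is symmetric. $\square$

## S5 Proof of Theorem 5.2

Choosing between signals by a revealed coin averages both value and cost. Hence $\vartheta^+$ is concave and $\vartheta^-$ is convex. Both are continuous on $(0,\infty)$ and equal $\theta(\emptyset)$ at zero.

**Part (a).** Among exposed participants with $W=w$, let $\hat p_{iw}$ be the proportion with $T_S=i$, and let $\bar\xi_{iw}$ be their average of $\xi$. Omitting empty cells, put

$$
\hat\theta_S=\sum_wP(W=w)\sum_i\hat p_{iw}\,\phi(\bar\xi_{iw}).
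$$

The map $(p,y)\mapsto p\phi(y/p)$ is Lipschitz on the cone $\{y\in p\,\Xi\}$. For the true $S$, the error of $\hat\theta_S$ is therefore $O_P(n^{-1/2})$, uniformly over scenarios. So

$$
C_n=\big[\min_S\hat\theta_S-n^{-1/3},\ \max_S\hat\theta_S+n^{-1/3}\big]
$$

is asymptotically honest.

Now work under $P^\circ$. Fix $h>0$ and partition $\Xi$ into finitely many cells of diameter at most $h$. Form the table of counts of $(W,\text{cell},T_S)$ among the exposed. Let $\hat\pi_S$ be its conditional frequencies of $T_S$, and $\hat{\mathcal I}_S$ the empirical version of $\mathcal I$.

Given $O_1,\dots,O_n$, the values of $T_S$ are independent and identically distributed. By the multinomial bound, a particular table has probability at most $2^{-n\hat{\mathcal I}_S}$. There are at most $(n+1)^{c_0}$ tables, for a fixed $c_0$. If $\kappa<\infty$, it follows that

$$
P^\circ\big(\max_S\hat{\mathcal I}_S>\kappa+h\big)\le2^d(n+1)^{c_0}2^{-n(\kappa+h)}\to0.
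$$

Use $\hat\pi_S$ as the kernel of a population signal $\tilde T_S$. The empirical frequencies of $(A,W,\text{cell})$ converge and do not depend on $S$. By uniform continuity, uniformly in $S$,

$$
\mathcal I(\tilde T_S)=\hat{\mathcal I}_S+o_P(1),\qquad|\theta[\tilde T_S]-\hat\theta_S|\le Ch+o_P(1).
$$

Hence $\max_S\hat\theta_S\le\vartheta^+(\kappa+2h)+Ch+o_P(1)$, and similarly for the minimum. Let $h\downarrow0$. When $\kappa=\infty$, the bound on the cost is unnecessary.

**Part (b).** Choose signals of cost at most $\kappa$ with values above $t_+$ and below $t_-$. By Lemma S5, for all large $J$ they may be taken balanced, with values labelled $0,\dots,J-1$.

Mix the kernel of one of them with the uniform kernel. This preserves balance and moves the value continuously to $\theta(\emptyset)$, while the cost is convex along the path and ends at zero. Thus each $t\in[t_-,t_+]$ is the value of a balanced kernel $\pi$ with cost $\mathcal I<\kappa$.

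For nonempty $S$, define

$$
\frac{dP_S}{dP^\circ}=\begin{cases}J\pi(T_S\mid\xi,W),&A=a',\\1,&A=a^\star.\end{cases}
$$

Integrating over $U$ shows that $O\sim P$. Balance shows that $U$ remains uniform and independent of $(A,W)$. The density omits $(M_k,Y)$ and involves $U$ only through $T_S$. So $(S,P_S)$ is a scenario, and its estimand is $t$.

Under $P^\circ$, the summaries of two distinct nonempty sets are independent and uniform. Indeed, some $U_j$ enters only one of them, and makes that one uniform given all the other coordinates. The $N=2^d-1$ sample likelihood ratios $\Lambda_S$ are therefore pairwise independent with mean one, given $O_1,\dots,O_n$.

Choose $\tau$ with $\mathcal I<\tau<\kappa$, and put $\Lambda_S'=\Lambda_S\mathbb 1\{\Lambda_S\le2^{n\tau}\}$. Under $P_S$, $\log_2\Lambda_S$ is a sum of independent terms with mean $\mathcal I$, whose common law depends on neither $S$ nor $n$. By the law of large numbers,

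$$
\eta_n:=E^\circ(\Lambda_S-\Lambda_S')=P_S(\log_2\Lambda_S>n\tau)\to0.
$$

The conditional variance of $N^{-1}\sum_S\Lambda'_S$ is at most $2^{n\tau}/N$. Consequently,

$$
E^\circ\Big|N^{-1}\sum_S\Lambda_S-1\Big|\le2\eta_n+\sqrt{2^{n\tau}/N}\to0.
$$

An asymptotically honest set covers $t$ with probability at least $1-\alpha-o(1)$ under the mixture of the laws $P_S^n$. By the last display, the same holds under $P^\circ$.

**Part (c).** A $J$-valued signal costs at most $\log_2J$, so Lemma S1 gives the first claim. Taylor's theorem and Pinsker's inequality give

$$
|\theta[T]-\theta(\emptyset)|\le C\,\bar E\big|\bar E(\xi\mid T,W)-\bar E(\xi\mid W)\big|^2\le C\,\mathcal I(T).
$$

So the width $\vartheta^+(\kappa)-\vartheta^-(\kappa)$ is at most $C\kappa$. The width is concave and vanishes at zero. If $\theta^-<\theta^+$, it is positive at some finite $\kappa$, and hence is at least a positive multiple of $\kappa$ near zero. $\square$
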